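# StopGrads from Scratch: Stability, Convergence, and a Sharp Criterion for Flow Map Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Flow maps are trained with stopgrad objectives whose updates are not gradients. Existing convergence theorems for these updates let the model move freely in function space, use exact expectations, and require a perfectly pretrained velocity for self-distillation. We remove all three assumptions. We first prove a *stopgrad stability principle* for MeanFlow, improved MeanFlow, and slim Eulerian and Lagrangian self-distillation. It is a necessary and sufficient condition, on the time sampler and the flow-matching weight, for the true flow map to be linearly stable in every parameterization. We then solve the functional semi-gradient flow in closed form without pretraining. Finally, we prove that stochastic semi-gradient descent converges from scratch, up to approximation error, for all four objectives with Lipschitz-constrained linear models. For the three Eulerian objectives it also converges on a finite-width two-layer network with both layers trained, where $N$ steps give squared one-step Wasserstein error $O(N^{-1/2+\kappa})$ for any $\kappa>0$.

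## 1 Introduction

A flow map jumps between two times of a probability-flow ODE in one network evaluation. The leading training methods regress the network on a target built from its own derivatives, and place that target under a stop gradient (*stopgrad*) [4, 8, 9]. The resulting *semi-gradient* need not descend any loss, so knowing its stationary points does not tell us whether training finds them.

Shen et al. [15] recently gave a positive answer for four objectives: MeanFlow (MF), improved MeanFlow (iMF), and slim Eulerian and Lagrangian self-distillation (ESD, LSD). Their main result [15, Proposition 1] is that functional semi-gradient flow converges to the true flow map. For iMF, ESD and LSD it assumes that the model's velocity is exact at initialization. Nath et al. [13] allow a general sampling density and study finite steps, still in function space and with the true velocity in the target. Wang, Wang and Zhu [18] bound the statistical error of MF for a linear spline model, given a fit with small optimization gap.

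These results leave open what happens to the algorithm itself. It has finitely many parameters, takes noisy steps, and learns the velocity and the flow map together with shared weights. We make the following contributions.

⋆ **We prove a stopgrad stability principle** (§3). Two explicit matrix inequalities hold if and only if the true flow map is linearly stable in every parameterization. When they fail, a linear model with two features is already unstable.

⋆ **We evaluate the principle on each objective** (§4). We find the exact flow-matching weight each one needs. The logit-normal time sampler violates the principle for all four. The original stopgrad placement for ESD [4] is unstable in some model under every positive sampler.

⋆ **We remove pretraining from the convergence theorem of [15]** (§5.1). The learned map still has a closed form. At unit flow-matching weight, the sharp rate is $e^{-\tau}$ for iMF and $(1+\tau)e^{-\tau}$ for slim ESD and LSD.

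⋆ **We prove that stochastic training converges from scratch** (§5.2). This main result covers linear models for all four objectives, and randomly initialized two-layer networks for MF, iMF and slim ESD.

## 2 Stopgrad Flow Maps: from Functions to Parameters

**Interpolants and flow maps.** Let $\mathbf x_t=\alpha_t\mathbf x_0+\beta_t\mathbf x_1$ interpolate between noise $\mathbf x_0$ and data $\mathbf x_1$. Write $p_t$ for its law and $v(t,x)=\mathbb E[\dot{\mathbf x}_t\mid \mathbf x_t=x]$ for its velocity. The flow map $F^*(t,u,\cdot)$ of $v$ pushes $p_t$ to $p_u$ [1]. For $0\le t\le u\le1$, a model $f$ defines
$$q=u-t,\qquad F(t,u,x)=x+q\,f(t,u,x),\qquad w(t,x)=f(t,t,x).$$
The model $f^*$ corresponding to $F^*$ has $w=v$.

We use the smooth setting of the convergence analysis in [15], stated in Appendix A. In particular, $\|\partial_xv\|\le L$, and models lie in the class $\mathcal M$ of smooth functions whose derivatives grow polynomially in $x$.

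**Objectives.** Each objective has the form
$$\mathcal L[f]=\tfrac12\,\mathbb E\big|f(t,u,\mathbf x_t)-\mathrm{sg}\{T\}\big|^2+\tfrac12\int_0^1\nu(s)\,\mathbb E\big|w(s,\mathbf x_s)-\dot{\mathbf x}_s\big|^2ds, \tag{1}$$
with the target $T$ from Table 1 and a continuous flow-matching weight $\nu\ge0$. For MF and iMF, a training sample with $t=u$ is a flow-matching sample, so $\nu$ also accounts for such samples.

| Objective | Target $T$ | $B_f$ | $C_f$ |
|---|---|---|---|
| MF | $\dot{\mathbf x}_t+q(\partial_tf+\partial_xf\,\dot{\mathbf x}_t)$ | $0$ | $0$ |
| iMF | $\dot{\mathbf x}_t+q(\partial_tf+\partial_xf\,w(t,\mathbf x_t))$ | $\partial_xF-I$ | $0$ |
| Slim ESD | $q\,\partial_tf+\partial_xF\,w(t,\mathbf x_t)$ | $\partial_xF$ | $0$ |
| Slim LSD | $-q\,\partial_uf+w(u,F)$ | $I$ | $\int_0^1\partial_xw\big(u,F^*+r(F-F^*)\big)dr$ |

*Table 1: The four objectives. The first three are Eulerian and the last is Lagrangian. The matrices $B_f$ and $C_f$ are used in §3.*

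**Time samplers.** Each target differentiates $f$ in one of its two times. We call that time the *moving time* $s$, and the other the *anchor* $a$. Thus $(s,a)=(t,u)$ for Eulerian objectives and $(s,a)=(u,t)$ for the Lagrangian one. At fixed $a$, the gap $q$ ranges over $[0,q_a]$, where $q_a=a$ and $q_a=1-a$ respectively. We write $\partial_q$ for the derivative at fixed anchor, which is $-\partial_t$ and $\partial_u$ respectively.

The pair $(t,u)$ is drawn from a probability measure $\rho(t,u)\,ds\,\pi(da)$. Here $\rho\ge0$ is $C^1$ on the closed time triangle, and $\pi$ is a finite measure with full support on $[0,1]$. Taking $\pi$ to be Lebesgue measure gives an ordinary density, and the *uniform sampler* is the case $\rho\equiv2$. An atom of $\pi$ gives extra weight to one anchor, such as the destination $u=1$.

**Semi-gradients.** Let $X_t=F^*(0,t,y)$ be the true trajectory from $y$. If $y\sim p_0$, then $X_t\sim p_t$. For $h\in\mathcal M$, set
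$$\hat h(t,u,y)=h(t,u,X_t),\qquad \hat h_\Delta(s,y)=h(s,s,X_s).$$
With expectations over $y\sim p_0$, define
$$\langle k,h\rangle_\mu=\mathbb E\iint\rho\,\hat k\cdot\hat h\,ds\,\pi(da),\qquad \langle k,h\rangle_\nu=\mathbb E\int\nu\,\hat k_\Delta\cdot\hat h_\Delta\,ds,$$
$$\|h\|_\partial^2=\mathbb E\int\big(q\rho|\hat h|^2\big)\big|_{q=q_a}\pi(da).$$
Let $g[f]$ be $f-T$ with $\dot{\mathbf x}_t$ replaced by $v$. Since $T$ is affine in $\dot{\mathbf x}_t$, conditioning on $\mathbf x_t$ as in [15, Theorem 1] gives the first variation with the target frozen:
$$\delta\mathcal L[f;h]=\langle g[f],h\rangle_\mu+\langle f-f^*,h\rangle_\nu. \tag{2}$$
The identities $\partial_tF^*+\partial_xF^*v=0$ and $\partial_uF^*=v(u,F^*)$ give $g[f^*]=0$.

**Parameters.** A *parametric model* is a smooth family $f_\theta\in\mathcal M$ with $\theta\in\mathbb R^p$. Automatic differentiation produces the mean update $-G(\theta)$, where
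$$G(\theta)_i=\delta\mathcal L[f_\theta;\partial_{\theta_i}f_\theta].$$
If $f_{\theta^*}=f^*$, then $G(\theta^*)=0$. An eigenvalue of $DG(\theta^*)$ with negative real part makes $\theta^*$ an unstable equilibrium of $\dot\theta=-G(\theta)$.

> **Definition 1 (Universal stability).** An objective, together with its sampler and weight, is *universally stable* if no such eigenvalue occurs, for any parametric model and any $\theta^*$ with $f_{\theta^*}=f^*$.

## 3 Stopgrad Stability Principle

The four semi-gradients share one form along true trajectories. Evaluate $B_f$ and $C_f$ at $(t,u,X_t)$, and define
$$A_f=(\rho-q\,\partial_q\rho)\,I-q\rho\,(C_f+C_f^\top).$$

> **Lemma 1 (Energy identity).** For $f\in\mathcal M$ and $e=f-f^*$,
> $$\widehat{g[f]}=\partial_q(q\hat e)-q\,C_f\,\hat e-B_f\,\hat e_\Delta. \tag{3}$$
> Consequently $\delta\mathcal L[f;e]=Q_f(e)$, where
> $$Q_f(h)=\mathbb E\iint\Big(\tfrac12\hat h\cdot A_f\hat h-\rho\,\hat h\cdot B_f\hat h_\Delta\Big)ds\,\pi(da)+\|h\|_\nu^2+\tfrac12\|h\|_\partial^2. \tag{4}$$

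Both identities are exact, however far $f$ is from $f^*$. The underlying integration by parts appears for MF in [13, 18]. Formula (4) also tracks a general sampler, through $A_f$, and the error of the model's own velocity, through $B_f$.

> **Definition 2 (Balance).** A triple $(A,B,\nu)$ is *balanced* if $A\succeq0$ everywhere and
> $$\tfrac12\int\rho^2\,B^\top(A+\delta I)^{-1}B\;\pi(da)\ \preceq\ \nu(s)\,I\qquad\text{for all }s,\ y\text{ and }\delta>0. \tag{5}$$
> The integral is over $a>s$ for Eulerian objectives and over $a<s$ for the Lagrangian one.

When $A\succ0$, one may set $\delta=0$ in (5). A subscript $*$ denotes evaluation at $f=f^*$.

> **Theorem 1 (Stopgrad Stability Principle).** For each objective in Table 1, the following are equivalent.
>
> **(a)** The objective is universally stable.
>
> **(b)** $Q_*(h)\ge0$ for all $h\in\mathcal M$.
>
> **(c)** The triple $(A_*,B_*,\nu)$ is balanced.
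>
> If they fail, $f^*$ is unstable in a linear model with two features that represents it exactly.
>
> If $A_*\succ0$ and (5) holds strictly with $\delta=0$, then in any parametric model, every $\theta^*$ with $f_{\theta^*}=f^*$ and linearly independent derivatives $\partial_{\theta_i}f_{\theta^*}$ is locally exponentially stable.

The proofs are in Appendix B. The form (4) contains no derivatives of $h$, so the values of $h$ on and off the diagonal can be varied independently. Minimizing over the off-diagonal values gives (5).

The two conditions play different roles. The condition $A_*\succeq0$ constrains the sampler, and no amount of flow matching can repair its failure. Inequality (5) then gives the least flow-matching weight.

## 4 Stability of Stopgrad Flow Map Objectives

Write $J=\partial_xF^*(t,u,x)$. The *logit-normal sampler* of [8] sorts two independent draws from a logit-normal density. The proofs for this section are in Appendix C.

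### 4.1 MeanFlow

> **Corollary 1 (MeanFlow).** MF is universally stable if and only if $\rho(t,u)/(u-t)$ is nondecreasing in $t$ for every $u$. The uniform sampler satisfies this condition. With a logit-normal sampler, none of the four objectives is universally stable, for any $\nu$.

In function space, MF converges for every positive sampling density [13]. The dependence on the sampler is therefore an effect of parameterization.

### 4.2 Improved MeanFlow

> **Corollary 2 (Improved MeanFlow).** With the uniform sampler, iMF is universally stable if and only if
> $$\int_t^1(J-I)^\top(J-I)\,du\preceq\nu(t)\,I\qquad\text{for all }(t,x).$$

Using the learned velocity as the tangent thus has a cost in flow-matching weight. Since $\|J-I\|\le e^{Lq}-1$, the cost is small when $L$ is small.

### 4.3 Lagrangian Self-Distillation

> **Corollary 3 (Slim LSD).** Let $\Sigma=(\partial_xv+\partial_xv^\top)(u,x)$. With the uniform sampler, slim LSD is universally stable if and only if
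> $$u\Sigma\prec I\quad\text{and}\quad\int_0^u(I-q\Sigma)^{-1}dq\preceq\nu(u)\,I\qquad\text{for all }(u,x).$$
> This always fails for the linear interpolant with independent endpoints. In contrast, slim LSD is universally stable whenever $\rho\propto e^{-2Lq}$ and $\nu(u)\ge\frac12\int_{t<u}\rho\,\pi(dt)$.

### 4.4 Eulerian Self-Distillation

> **Corollary 4 (Slim ESD).** With the uniform sampler, slim ESD is universally stable if and only if
> $$\int_t^1J^\top J\,du\preceq\nu(t)\,I\qquad\text{for all }(t,x).$$

The original ESD placement [4] replaces the first term of (1) by $\frac12\mathbb E|\partial_tF+\mathrm{sg}\{\partial_xF\,w\}|^2$. It lies outside Table 1 and behaves differently.

> **Proposition 1 (Original ESD).** Suppose $v\not\equiv0$ and $\rho>0$ in the interior of the time triangle. Then the original ESD objective is not universally stable, for any $\nu$.

This is consistent with the gap between original and slim ESD measured in [15], though it does not establish the cause of that gap.

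## 5 Convergence from Scratch

### 5.1 Functional semi-gradient flow

Take a constant weight $\nu\equiv\lambda>0$. The two terms of (2) are carried by disjoint sets, namely $\{t<u\}$ and the diagonal. Giving the diagonal the measure $ds\,p_s(dx)$, the functional semi-gradient flow is
$$\partial_\tau f_\tau=-g[f_\tau]\ \text{ on }\{t<u\},\qquad \partial_\tau w_\tau=-\lambda\,(w_\tau-v). \tag{6}$$
When $w_0=v$, this is the flow solved in [15]. For iMF with $\lambda=1$, it is the flow defined there for every $w_0$.

For slim ESD and LSD, $f_\tau$ may develop a jump at the diagonal. By a solution we therefore mean one that is $C^1$ in $(\tau,t,u,x)$ on $\{t<u\}$, with $w_\tau$ solving the second equation pointwise.

> **Theorem 2 (Closed form without pretraining).** Let $f_0\in\mathcal M$ with $\partial_xw_0$ bounded. For iMF, slim ESD and slim LSD, (6) has a unique solution for all $\tau\ge0$.
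>
> Fix $\tau$ and $t<u$, and put $q_\tau=e^{-\tau}q$. Let $\Phi$ be the flow map of
> $$V(s,\cdot)=v(s,\cdot)+\Big(\frac{q_\tau}{|s-a|}\Big)^{\lambda}(w_0-v)(s,\cdot),\qquad s\in[t,u],\quad|s-a|\ge q_\tau.$$
> In the Eulerian cases write $Y_s=\Phi(t,s,x)$. Then
> $$\begin{aligned}
> \text{slim ESD:}\quad&F_\tau(t,u,x)=F_0\big(u-q_\tau,\,u,\,Y_{u-q_\tau}\big),\\
> \text{iMF:}\quad&F_\tau(t,u,x)=x+\int_t^{u-q_\tau}v(s,Y_s)\,ds+q_\tau\,f_0\big(u-q_\tau,\,u,\,Y_{u-q_\tau}\big),\\
> \text{slim LSD:}\quad&F_\tau(t,u,x)=\Phi\big(t+q_\tau,\,u,\,F_0(t,t+q_\tau,x)\big).
> \end{aligned}$$
> Moreover, for some $C(x)$ of polynomial growth,
> $$|F_\tau-F^*|\le C(x)\,q\cdot\begin{cases}e^{-\min(1,\lambda)\tau}&\text{for iMF},\\ e^{-\tau}+\int_0^\tau e^{-(\tau-\vartheta)-\lambda\vartheta}\,d\vartheta&\text{for slim ESD and LSD}.\end{cases}$$
> At $\lambda=1$ these rates are $e^{-\tau}$ and $(1+\tau)e^{-\tau}$, and both are attained.

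The proof is in Appendix D. Setting $w_0=v$ gives $\Phi=F^*$ and recovers [15, Proposition 1]. For $\lambda>1$, all three objectives keep the pretrained rate $e^{-\tau}$.

### 5.2 Stochastic semi-gradient descent

At each step, independently draw a fresh pair $(\mathbf x_0,\mathbf x_1)$, a pair $(t,u)$ from the sampler, and a time uniform on $[0,1]$ for the flow-matching integral. Let $\widehat G_n(\theta)$ be the result of automatic differentiation of this one-sample estimate of (1). Its mean is $G(\theta)$. The update is
$$\theta_{n+1}=\Pi_\Theta\big(\theta_n-\eta\,\widehat G_n(\theta_n)\big), \tag{7}$$
where $\Pi_\Theta$ projects onto a closed convex set $\Theta$. The choice $\Theta=\mathbb R^p$ means no projection. We measure the error by
$$\operatorname{Err}(f)=\|f-f^*\|_\mu^2+\|f-f^*\|_\nu^2+\|f-f^*\|_\partial^2.$$

Convergence follows from a quantitative form of the condition in Theorem 1. We say that $f$ has *margin* $\gamma\in(0,\frac12]$ if $(A_f-2\gamma\rho I,\ B_f,\ (1-\gamma)\nu)$ is balanced.

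> **Theorem 3 (General models).** Consider any objective in Table 1 and any parametric model. Let $\theta_0,\bar\theta\in\Theta$ with $|\theta_0-\bar\theta|\le D\le R$. Let $\mathcal B=\{\theta\in\Theta:|\theta-\bar\theta|\le R\}$ and $\varepsilon\ge0$. Suppose that for every $\theta\in\mathcal B$:
>
> 1. $f_\theta$ has margin $\gamma$;
> 2. $\mathbb E|\widehat G_n(\theta)|^2\le\sigma^2$;
> 3. $\delta\mathcal L[f_\theta;r_\theta]\le\varepsilon$, where $r_\theta=f_\theta+\nabla_\theta f_\theta\,(\bar\theta-\theta)-f^*$.
>
> Put $\Lambda=D^2+N(\eta^2\sigma^2+2\eta\varepsilon)$, and let $\mathcal E$ be the event that $\theta_0,\dots,\theta_N\in\mathcal B$. Then
> $$\mathbb P(\mathcal E^c)\le\frac{\Lambda}{R^2},\qquad \mathbb E\Big[\mathbf 1_{\mathcal E}\,\frac1N\sum_{n<N}\operatorname{Err}(f_{\theta_n})\Big]\le\frac{\Lambda}{2\gamma\eta N}.$$

We now verify these hypotheses for concrete models.

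**A reference sampler.** For Eulerian objectives, let $\pi$ be Lebesgue measure plus a unit atom at $u=1$, and let $\rho\equiv\frac23$. For slim LSD, given $K>0$, let $\pi$ be Lebesgue measure plus a unit atom at $t=0$, and let $\rho\propto e^{-2Kq}$. In both cases take $\nu\equiv\lambda$.

The atom contributes the one-step error to $\|\cdot\|_\partial$, so
$$W_2^2\big(F(0,1,\cdot)_\#p_0,\ p_1\big)\le\mathbb E\big|F(0,1,\mathbf x_0)-F^*(0,1,\mathbf x_0)\big|^2\le\frac{\operatorname{Err}(f)}{\rho(0,1)}. \tag{8}$$

**A two-layer network.** With $z=(t,u,x)$, let
$$f_\theta(z)=\frac1{\sqrt m}\sum_{j=1}^mU_j\cos(\omega_j\cdot z+b_j),\qquad\theta=(U_j,\omega_j,b_j)_{j\le m}. \tag{9}$$
Initialize $U_j=0\in\mathbb R^d$. Independently, draw each $b_j$ uniformly on $[0,2\pi]$ and each $\omega_j$ from the density $P(\omega)\propto(1+|\omega|^2)^{-(d+3)}$. All parameters are trained.

> **Theorem 4 (Main result).** Run (7) with the reference sampler.
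>
> **(a) Linear models, all four objectives.** Let $f_\theta=\sum_i\theta_i\phi_i$ with arbitrary $\phi_i\in\mathcal M$. Let $\Theta$ be a compact convex set on which
> $$\|\partial_xf_\theta\|\le K,\qquad |f_\theta|+|\partial_tf_\theta|+|\partial_uf_\theta|\le K(1+|x|)^K.$$
> Take $\lambda\ge4(1+K)^2\max\rho$ and $\eta=N^{-1/2}$. Then for every $\theta_0\in\Theta$,
> $$\mathbb E\,\frac1N\sum_{n<N}\operatorname{Err}(f_{\theta_n})\le C\min_{\theta\in\Theta}\big(\|f_\theta-f^*\|_\mu+\|f_\theta-f^*\|_\nu\big)+\frac{C'}{\sqrt N}.$$
> Here $C$ depends only on $K$, $\lambda$ and the interpolant, and $C'$ is independent of $N$.
>
> **(b) Networks: MF, iMF and slim ESD.** Fix $\kappa\in(0,\frac12)$ and $\delta\in(0,1)$. There are positive constants $c_1,c_2,C,N_0$, depending only on $\kappa$, $\delta$ and the interpolant, with the following property. Let $N\ge N_0$, and train (9) without projection, using
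> $$m\ge N^2,\qquad\lambda=c_1N^{\kappa/2},\qquad\eta=c_2N^{-(1+\kappa)/2}.$$
> With probability at least $1-\delta$ over the initialization and the samples,
> $$\frac1N\sum_{n<N}\operatorname{Err}(f_{\theta_n})\le C\,N^{-1/2+\kappa}.$$

The proofs are in Appendix E. By (8), the same bounds hold, up to the factor $1/\rho(0,1)$, for the average squared Wasserstein error of one-step sampling. In (a), $f^*$ itself obeys the stated constraints once $K$ is large. Part (b) assumes neither that the network can represent $f^*$ nor that the iterates stay bounded.

In both parts, $\lambda$ grows with the Lipschitz constant of the models that training can visit. Some dependence of this kind is unavoidable.

> **Proposition 2 (No fixed weight works globally).** For iMF and slim ESD, and for every sampler and every $\nu$, there is a one-parameter affine model containing $f^*$ in which $\dot\theta=-G(\theta)$ blows up in finite time from some initial point.

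## 6 Related work

**Flow maps and consistency models.** The objectives come from [4, 8, 9, 15], and Goldstein et al. [11] study stationary points of a related stopgrad method. The closest convergence results are those of Shen et al. [15] and Nath et al. [13]. Theorem 2 extends their method of characteristics to a velocity that changes during training.

Nath et al. also prove $L^2$ convergence for MF by integrating by parts along trajectories. They show that finite steps can diverge in function space, and that normalized deterministic MF steps reach a neighborhood of $f^*$ under a growth assumption on the residuals.

The idea of using the boundary term to control one-step error, as in (8), is due to Wang, Wang and Zhu [18]. They treat MF at a fixed destination with fixed hidden layers, and note that their argument does not cover trained hidden layers. They assume less smoothness than we do, so their statistical rate is not directly comparable with ours.

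**Stopgrads and semi-gradients.** In temporal-difference (TD) learning, it is classical that stability is governed by the positivity of a quadratic form depending on the sampling distribution [10, 12, 16, 17], and that the wrong distribution can cause divergence [2]. The equivalence of (a) and (b) in Theorem 1 is this idea. Our contribution is the explicit characterization (c), which includes the coupling to the learned velocity.

The descent inequality in Theorem 3 follows finite-time analyses of linear and neural TD [3, 5]. Theorem 4(b) uses random Fourier features [14] and the near-linearity of wide networks [6].

## 7 Discussion

One energy identity controls stopgrad flow map training with finitely many parameters. It determines exactly which samplers and flow-matching weights are stable in every model, and it yields convergence of stochastic training without a pretrained velocity.

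**Limitations.** Universal stability is a worst-case property, so a particular architecture can train well with a sampler that violates it. Theorem 4(b) concerns a wide cosine network near its initialization, and its constants depend on the dimension. It does not cover slim LSD, where the factor $e^{-2Kq}$ in the sampler overwhelms our bound on the network's approximation error. We do not treat adaptive loss weights or Adam, and we report no experiments.

## A Standing Regularity Conditions

Let $C^\infty_{\rm pol}$ denote the functions that are smooth up to the time boundary and whose derivatives of every order grow at most polynomially in $x$, uniformly in time.

1. **Interpolant.** The coefficients $\alpha,\beta$ are $C^1$, with $\alpha_0=\beta_1=1$ and $\alpha_1=\beta_0=0$. The endpoints have moments of all orders, and $p_0$ has full support.
2. **Velocity.** For every $t\in[0,1]$, $v(t,\cdot)$ is a version of $\mathbb E[\dot{\mathbf x}_t\mid\mathbf x_t=\cdot\,]$. Moreover $v\in C^\infty_{\rm pol}$ and $\|\partial_xv\|\le L$.
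3. **Models.** $\mathcal M$ is $C^\infty_{\rm pol}$ on $\{0\le t\le u\le1\}\times\mathbb R^d$. A parametric model is jointly smooth in $(\theta,t,u,x)$, with polynomial bounds on its derivatives that are locally uniform in $\theta$.

The maps $F^*(t,u,\cdot)$ are then diffeomorphisms for all $t,u\in[0,1]$. Grönwall's inequality for the variational equations shows that $F^*$ and
$$f^*(t,u,x)=\int_0^1v\big(t+rq,\,F^*(t,t+rq,x)\big)\,dr$$
belong to $C^\infty_{\rm pol}$ on $[0,1]^2\times\mathbb R^d$, as in [15, Remark 1]. Polynomial growth and finite moments justify the uses of Fubini's theorem and differentiation under the integral below. In particular, $G$ is $C^1$.

## B Proof of Theorem 1 (Stopgrad Stability Principle)

**Proof of Lemma 1.** For MF, subtracting $g[f^*]=0$ gives
$$g_{\rm MF}[f]=e-q(\partial_te+\partial_xe\,v).$$
Along a true trajectory, $\partial_te+\partial_xe\,v=\partial_t\hat e=-\partial_q\hat e$. The right side is therefore $\partial_q(q\hat e)$. Table 1 also gives
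$$g_{\rm iMF}=g_{\rm MF}-(\partial_xF-I)(w-v),\qquad g_{\rm ESD}=g_{\rm MF}-\partial_xF\,(w-v).$$
Since $(w-v)(t,X_t)=\hat e_\Delta$, this proves (3) in the Eulerian cases.

For slim LSD,
$$g_{\rm LSD}[f]=\partial_u(qe)-\big[w(u,F)-w(u,F^*)\big]-(w-v)(u,F^*).$$
The bracket equals $C_f(F-F^*)=qC_fe$. At $x=X_t$ we have $F^*=X_u$, so $(w-v)(u,F^*)=\hat e_\Delta$. This proves (3).

Now define the bilinear form
$$\mathsf b_f(k,h)=\mathbb E\iint\rho\,\big(\partial_q(q\hat k)-qC_f\hat k-B_f\hat k_\Delta\big)\cdot\hat h\,ds\,\pi(da)+\langle k,h\rangle_\nu.$$
By (2) and (3), $\delta\mathcal L[f;h]=\mathsf b_f(e,h)$. The product rule gives
$$\rho\,\hat h\cdot\partial_q(q\hat h)=\tfrac12(\rho-q\partial_q\rho)|\hat h|^2+\tfrac12\partial_q\big(q\rho|\hat h|^2\big).$$
Integrate over $q\in[0,q_a]$. The endpoint $q=0$ contributes nothing, and the endpoint $q_a$ contributes $\frac12\|h\|_\partial^2$. Hence $\mathsf b_f(h,h)=Q_f(h)$. ∎

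**Proof of Theorem 1.**

*Step 1 (the Jacobian).* Let $f_{\theta^*}=f^*$ and $H=DG(\theta^*)$. For $\zeta\in\mathbb R^p$, put $h_\zeta=\nabla_\theta f_{\theta^*}\zeta$. With $\theta=\theta^*+\epsilon\zeta$,
$$\frac{\zeta\cdot G(\theta)}{\epsilon}=\mathsf b_{f_\theta}\Big(\frac{f_\theta-f^*}{\epsilon},\ \nabla_\theta f_\theta\,\zeta\Big).$$
Letting $\epsilon\to0$ and using dominated convergence,
$$\zeta\cdot H\zeta=Q_*(h_\zeta). \tag{10}$$

*Step 2 ((a) ⇔ (b)).* Under (b), (10) gives $H+H^\top\succeq0$. Every eigenvalue of $H$ then has nonnegative real part.

Conversely, suppose $Q_*(h)<0$. Consider the linear model $f_\theta=\theta_1\,\epsilon f^*+\theta_2\,h$, with $\theta^*=(1/\epsilon,0)$. By (10),
$$\operatorname{tr}H=\epsilon^2Q_*(f^*)+Q_*(h).$$
This is negative for small $\epsilon>0$, so $H$ has an eigenvalue with negative real part.

*Step 3 ((c) ⇒ (b)).* For a triple $(A,B,\nu)$ and functions $k(t,u,y)$ and $z(s,y)$, define
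$$\widetilde Q(k,z)=\mathbb E\iint\big(\tfrac12k\cdot Ak-\rho\,k\cdot Bz\big)ds\,\pi(da)+\mathbb E\int\nu|z|^2ds.$$
Let $S_\delta(s,y)$ denote the left side of (5). If $A\succeq0$, completing the square gives
$$\tfrac12k\cdot(A+\delta I)k-\rho\,k\cdot Bz\ \ge\ -\tfrac12\rho^2\,z\cdot B^\top(A+\delta I)^{-1}Bz, \tag{11}$$
with equality at $k=\rho(A+\delta I)^{-1}Bz$. Integrating first in $a$,
$$\widetilde Q(k,z)+\tfrac\delta2\,\mathbb E\iint|k|^2ds\,\pi(da)\ \ge\ \mathbb E\int z\cdot(\nu I-S_\delta)z\,ds. \tag{12}$$
For a balanced triple the right side is nonnegative, and letting $\delta\to0$ gives $\widetilde Q\ge0$. For the triple $(A_*,B_*,\nu)$ we have $Q_*(h)=\widetilde Q(\hat h,\hat h_\Delta)+\frac12\|h\|^2_\partial$, which proves (b).

*Step 4 (separating the diagonal).* Assume (b), and take the triple $(A_*,B_*,\nu)$. We show that $\widetilde Q(k,z)\ge0$ for all continuous $k,z$ with compact support in $y$. By uniform approximation, we may take them smooth.

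Choose a smooth $\psi:[0,\infty)\to[0,1]$ that vanishes near $0$ and equals $1$ on $[1,\infty)$. Put $\ell(s)=q_a-q$, which is $s$ in the Eulerian case and $1-s$ in the Lagrangian case. Define
$$\hat h_n=\psi(n\ell(s))\,\big[\psi(nq)\,k+(1-\psi(nq))\,z\big].$$
The function $h_n(t,u,x)=\hat h_n(t,u,F^*(t,0,x))$ is smooth with compact support, so $h_n\in\mathcal M$. It satisfies $\|h_n\|_\partial=0$. Also $\hat h_n\to k$ and $\hat h_{n,\Delta}=\psi(n\ell)z\to z$, boundedly and almost everywhere. Hence $0\le Q_*(h_n)\to\widetilde Q(k,z)$.

*Step 5 ((b) ⇒ (c)).* In Step 4, take $z=0$ and let $k$ be a bump function times a fixed vector. The measure $ds\,\pi(da)\,p_0(dy)$ has full support and $A_*$ is continuous, so $A_*\succeq0$ everywhere.

Next take $k=\rho(A_*+\delta I)^{-1}B_*z$. The equality case of (11) gives
$$0\le\widetilde Q(k,z)\le\mathbb E\int z\cdot(\nu I-S_\delta)z\,ds.$$
For a fixed vector $\xi$, the function $\xi\cdot S_\delta\xi$ is lower semicontinuous in $(s,y)$. This follows from Fatou's lemma, because the range of $a$ is defined by a strict inequality. If $\xi\cdot(\nu I-S_\delta)\xi$ were negative at one point, it would thus be negative on a neighborhood. A bump $z$ in direction $\xi$ supported there would contradict the last display. So (5) holds.

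*Step 6 (the strict case).* If $A_*\succ0$, then (11) and (12) hold with $\delta=0$. Strictness in (5) gives $Q_*(h)>0$ whenever $\hat h_\Delta\not\equiv0$. If $\hat h_\Delta\equiv0$ and $h\ne0$, then $Q_*(h)>0$ because $A_*\succ0$. By (10) and linear independence, $H+H^\top\succ0$. Lyapunov's linearization theorem gives local exponential stability. ∎

## C Stability Proofs for Flow Map Objectives

**Proof of Corollary 1.** For MF, $B_*=C_*=0$. Balance therefore reduces to $\rho+q\,\partial_t\rho\ge0$, and the left side equals $q^2\partial_t(\rho/q)$.

A logit-normal sampler has Lebesgue $\pi$ and $\rho=2\varphi(t)\varphi(u)$. The density $\varphi$ is smooth, positive on $(0,1)$, and vanishes to infinite order at both endpoints.

For any Eulerian objective, $A_*\succeq0$ requires $\varphi(t)+(u-t)\varphi'(t)\ge0$ for $0<t<u<1$. Letting $u\to1$ shows that $\varphi(t)/(1-t)$ is nondecreasing. This function is positive and tends to $0$ as $t\to1$, a contradiction.

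For slim LSD, $\|C_*\|\le L$, so $A_*\succeq0$ requires $(1+2Lq)\varphi(u)-q\varphi'(u)\ge0$. Letting $t\to0$ shows that $e^{-2Lu}\varphi(u)/u$ is nonincreasing. It is positive and tends to $0$ as $u\to0$, again a contradiction. ∎

**Proof of Corollaries 2 and 4.** Here $\rho=2$ and $A_*=2I$, so (5) reads $\int_t^1B_*^\top B_*\,du\preceq\nu(t)I$. We have $B_*=J-I$ for iMF and $B_*=J$ for slim ESD. As $y$ varies, $X_t$ ranges over all of $\mathbb R^d$. ∎

**Proof of Corollary 3.** Here $B_*=I$ and $A_*=2(I-q\Sigma(u,X_u))$, with $q\in[0,u]$. Thus $A_*\succeq0$ is equivalent to $u\Sigma\preceq I$. As $\delta\to0$, the left side of (5) increases to $\int_0^u(I-q\Sigma)^{-1}dq$. This diverges if $u\Sigma$ has eigenvalue $1$, which proves the characterization.

For $\mathbf x_t=(1-t)\mathbf x_0+t\mathbf x_1$ with independent endpoints, $v(1,x)=x-\mathbb E\mathbf x_0$. This holds for every $x$, because $v$ is continuous and $p_1$ has full support. Hence $\Sigma(1,x)=2I$, and the first condition fails.

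If $\rho\propto e^{-2Lq}$, then $A_*=\rho\,(I+q(2LI-\Sigma))\succeq\rho I$. The left side of (5) is then at most $\frac12\int_{t<u}\rho\,\pi(dt)\,I$. ∎

**Proof of Proposition 1.** Let $Z$ be smooth with compact support in $\{0<t<u<1\}\times\mathbb R^d$, and put $f_\theta=f^*+\theta Z/q$. Then $F_\theta=F^*+\theta Z$ and $w_\theta=v$. Writing $\mathcal D=\partial_t+v\cdot\partial_x$, the original ESD update is
$$G(\theta)=\theta\,\langle\mathcal DZ,\partial_tZ\rangle_\mu.$$

Since $v\not\equiv0$, there are a vector $\xi$ and a nonzero bump $\chi$, supported in that open set, with $\xi\cdot v\ge2$ on the support of $\chi$. Let $\mathbf e_1$ be the first coordinate vector, and set
$$Z_1=\chi\cos\big(n(t-\xi\cdot x)\big)\mathbf e_1,\qquad Z_2=\chi\sin\big(n(t-\xi\cdot x)\big)\mathbf e_1.$$
Then
$$\sum_{j=1}^2\mathcal DZ_j\cdot\partial_tZ_j=\mathcal D\chi\,\partial_t\chi+n^2\chi^2(1-\xi\cdot v)\le\mathcal D\chi\,\partial_t\chi-n^2\chi^2.$$
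For large $n$ this has negative mean under the training distribution. One of the two models therefore has $G'(0)<0$. ∎

## D Proof of Theorem 2 (Closed Form without Pretraining)

*Step 1 (the equations for $F$).* The diagonal equation has the unique solution $w_\tau=v+e^{-\lambda\tau}(w_0-v)$. Since $\partial_\tau F=-q\,g[f]$, the off-diagonal equations are
$$\begin{aligned}
\text{slim ESD:}\quad&\partial_\tau F=q\,(\partial_tF+\partial_xF\,w_\tau),\\
\text{iMF:}\quad&\partial_\tau F=q\,(\partial_tF+\partial_xF\,w_\tau-(w_\tau-v)),\\
\text{slim LSD:}\quad&\partial_\tau F=-q\,(\partial_uF-w_\tau(u,F)).
\end{aligned}$$
Fix $(\tau,t,u,x)$, and put $\vartheta(s)=\log(|s-a|/q_\tau)\in[0,\tau]$. Then $w_{\vartheta(s)}(s,\cdot)=V(s,\cdot)$. The field $V$ is a convex combination of $v$ and $w_0$. It is therefore Lipschitz with linear growth, uniformly in $(\tau,t,u)$, and $\Phi$ is well defined.

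*Step 2 (Eulerian characteristics).* As $s$ runs from $t$ to $u-q_\tau$, $\vartheta$ runs from $\tau$ to $0$, with $\vartheta'=-1/(u-s)$. For any solution,
$$\frac d{ds}F_{\vartheta(s)}(s,u,Y_s)=-\frac{\partial_\tau F}{u-s}+\partial_tF+\partial_xF\,V=\begin{cases}0&\text{for slim ESD},\\(V-v)(s,Y_s)&\text{for iMF}.\end{cases}$$
Integrating gives the ESD formula. For iMF it gives
$$F_\tau(t,u,x)=F_0(u-q_\tau,u,Y_{u-q_\tau})-\int_t^{u-q_\tau}(V-v)(s,Y_s)\,ds.$$
The stated formula follows from $\int_t^{u-q_\tau}V(s,Y_s)\,ds=Y_{u-q_\tau}-x$.

*Step 3 (Lagrangian characteristics).* As $s$ runs from $t+q_\tau$ to $u$, $\vartheta$ runs from $0$ to $\tau$, with $\vartheta'=1/(s-t)$. In this case put $Y_s=F_{\vartheta(s)}(t,s,x)$. Then
$$\dot Y_s=\frac{\partial_\tau F}{s-t}+\partial_uF=V(s,Y_s),\qquad Y_{t+q_\tau}=F_0(t,t+q_\tau,x),$$
which gives the LSD formula.

*Step 4 (existence).* Steps 2 and 3 prove uniqueness. Conversely, the formulas define $C^1$ functions on $\{t<u\}$, by smooth dependence of ODE solutions on parameters, and they equal $F_0$ at $\tau=0$.

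Along each curve above, $e^{-\vartheta(s)}|s-a|=q_\tau$ is constant. All points of the curve therefore use the same field $V$, so the formulas satisfy the displayed ODEs along it. Evaluating these ODEs at $(\tau,t,u,x)$ gives the equations of Step 1.

*Step 5 (rates).* Let $Z_s=F^*(t,s,x)$. Below, $C$ grows at most polynomially in $x$ and is independent of $(\tau,t,u)$. By linear growth of $V$ and $v$, the trajectories $Y,Z$ and the values of $v,w_0,f_0$ along them are bounded by $C$. Substituting $|s-a|=q\,e^{\vartheta-\tau}$,
$$\int|V-v|(s,Y_s)\,ds\le Cq\int_0^\tau e^{-(\tau-\vartheta)-\lambda\vartheta}\,d\vartheta.$$
On the remaining interval, of length $q_\tau$, both $F_0$ and $F^*$ move points by at most $Cq_\tau$. Grönwall's inequality now gives the bound for slim ESD and LSD.

For iMF, Grönwall's inequality gives $|Y_s-Z_s|\le C\int_t^s(q_\tau/(u-r))^\lambda\,dr$. The closed form and Fubini's theorem then give
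$$\begin{aligned}|F_\tau-F^*|&\le Cq_\tau+L\int_t^{u-q_\tau}|Y_s-Z_s|\,ds\\&\le Cq_\tau+C\int_t^{u-q_\tau}(u-r)\Big(\frac{q_\tau}{u-r}\Big)^\lambda dr\\&=Cq_\tau+Cq^2\int_0^\tau e^{-2(\tau-\vartheta)-\lambda\vartheta}\,d\vartheta.\end{aligned}$$
The last integral is at most $e^{-\min(1,\lambda)\tau}$.

*Step 6 (sharpness).* Take the linear interpolant with $\mathbf x_1=\mathbf x_0$, so that $v=0$. Let $f_0\equiv c\ne0$ and $\lambda=1$. The formulas give $F_\tau-F^*=q\,e^{-\tau}c$ for iMF, and $F_\tau-F^*=q\,(1+\tau)e^{-\tau}c$ for slim ESD and LSD. ∎

## E Proofs for Stochastic Semi-Gradient Descent

### E.1 Proof of Theorem 3

Suppose $f$ has margin $\gamma$. Step 3 of Appendix B, applied to $(A_f-2\gamma\rho I,\ B_f,\ (1-\gamma)\nu)$, gives
$$Q_f(h)\ge\gamma\|h\|_\mu^2+\gamma\|h\|_\nu^2+\tfrac12\|h\|_\partial^2.$$
By Lemma 1, $\delta\mathcal L[f;f-f^*]\ge\gamma\operatorname{Err}(f)$.

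By the definition of $r_\theta$, we have $\nabla_\theta f_\theta\,(\theta-\bar\theta)=(f_\theta-f^*)-r_\theta$. Hence, for $\theta\in\mathcal B$,
$$G(\theta)\cdot(\theta-\bar\theta)\ge\gamma\operatorname{Err}(f_\theta)-\varepsilon.$$
Projection onto $\Theta$ does not increase the distance to $\bar\theta$. So whenever $\theta_n\in\mathcal B$,
$$\mathbb E\big[|\theta_{n+1}-\bar\theta|^2\,\big|\,\theta_0,\dots,\theta_n\big]\le|\theta_n-\bar\theta|^2-2\eta\gamma\operatorname{Err}(f_{\theta_n})+2\eta\varepsilon+\eta^2\sigma^2.$$
Let $M$ be the smaller of $N$ and the first $n$ with $\theta_n\notin\mathcal B$. Multiply by $\mathbf 1_{n<M}$, take expectations, and sum:
$$\mathbb E|\theta_M-\bar\theta|^2+2\eta\gamma\,\mathbb E\sum_{n<M}\operatorname{Err}(f_{\theta_n})\le\Lambda.$$
On $\mathcal E^c$ we have $|\theta_M-\bar\theta|>R$, and on $\mathcal E$ we have $M=N$. Both claims follow. ∎

### E.2 Proof of Theorem 4(a)

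> **Lemma 2.** With the reference sampler and $\lambda\ge4(1+K)^2\max\rho$, every $f\in\mathcal M$ with $\|\partial_xf\|\le K$ has margin $\frac14$.

*Proof.* For Eulerian objectives, $A_f=\rho I$. For slim LSD, $\partial_q\rho=-2K\rho$ and $\|C_f\|\le K$, so $A_f\succeq\rho I$. In all cases, $A_f-\frac12\rho I\succeq\frac12\rho I$ and $\|B_f\|\le1+K$. Since $\pi$ has mass $2$, the left side of (5) is at most $2(1+K)^2(\max\rho)\,I\preceq\frac34\lambda I$. ∎

Let $\bar\theta$ attain the minimum in the statement, and take $D=\operatorname{diam}\Theta<R$. Then $\mathcal B=\Theta$, and $\mathcal E$ always occurs. Lemma 2 gives $\gamma=\frac14$. Compactness of $\Theta$ and the moment assumptions give a finite $\sigma$.

By linearity, $r_\theta=f_{\bar\theta}-f^*$. The constraints on $\Theta$ bound $|g[f_\theta]|$ and $|f_\theta-f^*|$ by a polynomial in $|x|$ that does not depend on the features. Hence $\|g[f_\theta]\|_\mu$ and $\|f_\theta-f^*\|_\nu$ are at most some $\Gamma$ depending only on $K$, $\lambda$ and the interpolant. By (2) and Cauchy–Schwarz, we may take
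$$\varepsilon=\Gamma\big(\|f_{\bar\theta}-f^*\|_\mu+\|f_{\bar\theta}-f^*\|_\nu\big).$$
Theorem 3 bounds the average error by $4\varepsilon+2(D^2+\sigma^2)/\sqrt N$. ∎

### E.3 Proof of Theorem 4(b)

Constants may depend on $\kappa$, $\delta$ and the interpolant, but not on $N$ or $m$. We use a norm that does not involve $\lambda$:
$$\|h\|_\circ^2=\|h\|_\mu^2+\mathbb E\int_0^1|\hat h_\Delta|^2ds.$$

*Step 1 (truncation).* By higher-order reflection in $t$ and $u$ [7], followed by a cutoff, extend $f^*$ from $[0,1]^2\times\mathbb R^d$ to a $C^{d+3}$ function on $\mathbb R^{d+2}$ with compact support in $(t,u)$. Its derivatives up to order $d+3$ still grow polynomially in $x$.

Multiply this extension by $\chi(x/r)$, where $0\le\chi\le1$ is a smooth, compactly supported function equal to $1$ on the unit ball. Call the result $\varphi_r$. There is a fixed $\ell\ge1$ such that, for all $r\ge1$ and all $j$,
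$$\|\varphi_r\|_{H^{d+3}}\le Cr^\ell,\qquad\|\varphi_r-f^*\|_\circ\le C(j)\,r^{-j}.$$
The second bound holds because $|\varphi_r-f^*|\le|f^*|\mathbf 1_{|x|>r}$ and all moments are finite.

Choose $r=N^{\kappa/(4\ell)}$ and $j\ge4\ell/\kappa$, and write $\varphi=\varphi_r$. Then
$$\|\varphi\|_{H^{d+3}}\le CN^{\kappa/4},\qquad\|\varphi-f^*\|_\circ\le C/N. \tag{13}$$

*Step 2 (a comparison network).* Write $\varphi(z)=\int\widetilde\varphi(\omega)e^{i\omega\cdot z}d\omega$. The transform $\widetilde\varphi$ is integrable because $d+3>(d+2)/2$. Put
$$\Psi(\omega,b)=2\operatorname{Re}\big(\widetilde\varphi(\omega)e^{-ib}\big)/P(\omega).$$
Under the initialization law, averaging over $b$ and then over $\omega$ gives
$$\mathbb E\big[\Psi(\omega,b)\cos(\omega\cdot z+b)\big]=\varphi(z),\qquad\mathbb E|\Psi|^2\le4\int\frac{|\widetilde\varphi|^2}{P}\le C\|\varphi\|_{H^{d+3}}^2.$$
Let $\bar\theta$ have the initial hidden weights $(\omega_j^0,b_j^0)$ and output weights $\Psi(\omega_j^0,b_j^0)/\sqrt m$. Then
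$$\mathbb E|\bar\theta-\theta_0|^2=\mathbb E|\Psi|^2,\qquad \mathbb E|f_{\bar\theta}(z)-\varphi(z)|^2\le\mathbb E|\Psi|^2/m\quad\text{for every }z.$$
The density $P$ has a finite second moment. By (13) and Markov's inequality, there is $C_0\ge1$ such that, with $D=C_0N^{\kappa/4}$ and with probability at least $1-\delta/3$,
$$|\bar\theta-\theta_0|\le D,\qquad\|f_{\bar\theta}-\varphi\|_\circ\le\frac D{\sqrt m},\qquad\frac1m\sum_j|\omega_j^0|^2\le C_0. \tag{14}$$
We condition on such an initialization.

*Step 3 (bounds on the ball).* Put $R=3D/\sqrt\delta$. For large $N$ we have $m\ge N^2\ge R^2$. On $\mathcal B$ we have $|\theta-\theta_0|\le2R$. Hence the output weights satisfy $|U|\le2R$, and $m^{-1}\sum_j|\omega_j|^2\le C$. By Cauchy–Schwarz,
$$|f_\theta|+\|\partial_zf_\theta\|\le K:=C_1D,\qquad C_1\ge1. \tag{15}$$

Let $\tilde z=(z,1)$. Let $\zeta=(U',W')$ be a parameter direction, split into output and hidden parts. Differentiating (9),
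$$|\nabla_\theta f_\theta\,\zeta|\le|U'|+m^{-1/2}|U||W'||\tilde z|\le3|\tilde z||\zeta|, \tag{16}$$
$$\big|\nabla_\theta^2f_\theta[\zeta,\zeta]\big|\le m^{-1/2}\big(2|U'||W'||\tilde z|+|U||W'|^2|\tilde z|^2\big)\le\frac{CD}{\sqrt m}\,|\tilde z|^2|\zeta|^2. \tag{17}$$

*Step 4 (the hypotheses of Theorem 3).* Set $\lambda=12K^2$, which has the form $c_1N^{\kappa/2}$. Since $K\ge1$ and $\rho=\frac23$, Lemma 2 and (15) give margin $\frac14$ throughout $\mathcal B$.

By (15), each Eulerian residual $f_\theta-T$ is at most $CD^2(1+|\dot{\mathbf x}_t|)$ in norm. The flow-matching residual, multiplied by $\lambda$, is at most $CD^3(1+|\dot{\mathbf x}_s|)$. With (16) and finite moments, we may take $\sigma=C_2D^3$.

The same residual bounds give $|\delta\mathcal L[f_\theta;h]|\le CD^3\|h\|_\circ$. Taylor's theorem with (17), together with (13) and (14), gives
$$\|r_\theta\|_\circ\le\frac{CDR^2}{\sqrt m}+\|f_{\bar\theta}-\varphi\|_\circ+\|\varphi-f^*\|_\circ\le\frac{CD^3}N.$$
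We may therefore take $\varepsilon=C_3D^6/N$.

*Step 5 (conclusion).* Set $\eta=D/(\sigma\sqrt N)$, which has the form $c_2N^{-(1+\kappa)/2}$. Then $N\eta^2\sigma^2=D^2$. Since $D^2=C_0^2N^{\kappa/2}$, for large $N$ we also have
$$2N\eta\varepsilon=\frac{2C_3D^4}{C_2\sqrt N}\le D^2.$$
Thus $\Lambda\le3D^2$. Theorem 3 gives $\mathbb P(\mathcal E^c)\le\delta/3$ and
$$\mathbb E\Big[\mathbf 1_{\mathcal E}\frac1N\sum_{n<N}\operatorname{Err}(f_{\theta_n})\Big]\le\frac{6D^2}{\eta N}=6C_2C_0^4\,N^{-1/2+\kappa}.$$
Apply Markov's inequality at level $\delta/3$. A union bound with $\mathcal E^c$ and the failure of (14) completes the proof. ∎

### E.4 Proof of Proposition 2

Let $h(t,u,x)=(2+\tanh x_1)\,\mathbf e_1$, where $x_1$ is the first coordinate of $x$, and put $f_\theta=f^*+\theta h$. For both objectives, $B_{f_\theta}=B_*+\theta q\,\partial_xh$ and $C_{f_\theta}=0$. Hence
$$G(\theta)=\mathsf b_{f_\theta}(\theta h,h)=\theta\,Q_*(h)-c\,\theta^2,\qquad c=\langle q\,(\partial_xh)h,\ h\rangle_\mu.$$
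The integrand defining $c$ is $q\,(2+\tanh x_1)^2\operatorname{sech}^2x_1$, so $c>0$. The equation $\dot\theta=c\theta^2-Q_*(h)\theta$ blows up in finite time from every $\theta_0>\max\{0,Q_*(h)/c\}$. ∎
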